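\documentclass[11pt,notitlepage]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[left=1.25in,right=1.25in,top=1in,bottom=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\Rmax}{R_{\mathrm{max}}}
\newcommand{\xmax}{x_{\mathrm{max}}}
\newcommand{\pref}{p_{\mathrm{ref}}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\CVaR}{\mathrm{CVaR}}
\newcommand{\runin}[1]{\vspace{7pt}\noindent\textbf{#1}}

\begin{document}

\title{\textbf{\Large A Short Proof of Risk Compatibility for\\ Dynamic Electric Vehicle Charging}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\vspace{-2em}

\begin{abstract}
A charging station buys energy for an electric vehicle at autoregressive spot prices and compensates the customer for any shortage at departure. Jiang and Powell studied this problem under nested mean-CVaR risk measures. Their main theorem says that, if the battery can be filled in one period, then raising the risk-aversion parameters cannot increase any practical risk metric that is nonincreasing in the charge levels. We give a short, self-contained proof. The value function is the integral of a marginal value, and the marginal value obeys a recursion built from an expectation, a minimum and a maximum. All three operations preserve order, and the theorem follows. The proof takes no derivatives. It needs only that the price shocks be independent and integrable, that the market-dependent compensation be nonnegative, nondecreasing and of at most linear growth, and that ties be broken as in the original paper. It is also valid at every charging rate, including the slow rates for which the theorem was reported to fail. Under the Lipschitz condition of Jiang and Powell, the same recursion yields their result that the charging thresholds are nonincreasing in the spot price.
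\end{abstract}

\section{Introduction}
\label{sec:intro}

An electric vehicle (EV) often stays connected for longer than it takes to charge, so the station can choose when to buy the energy. One line of research treats such purchasing problems a unit at a time. \citet{Golabi1985} finds critical prices for successive units of demand, and \citet{Berling2011} obtain threshold prices through the single-unit decomposition of \citet{Axsater1990} and \citet{Muharremoglu2008}. For storage with a rate limit, \citet{Xu2019} and \citet{Zheng2022} compute the marginal value of stored energy by a backward recursion. Recursions of this type go back at least to the sequential assignment problem of \citet{Derman1972}.

A second line of research replaces expected cost by a nested risk measure, following \citet{Ruszczynski2010}. \citet{Bauerle2022} show that structural properties of risk-neutral Markov decision processes (MDPs) often survive this change, and they compare risk-averse and risk-neutral thresholds in a stopping problem. \citet{Zhu2025} derive marginal values for an EV aggregator facing stagewise independent prices, under nested combinations of the mean and the conditional value at risk (CVaR).

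\runin{Motivation.} Policies computed under a nested risk measure are usually judged by a more tangible quantity, such as the probability that a vehicle leaves undercharged. \citet{Jiang2016} call the two criteria \emph{compatible} if more risk-aversion in the first never increases the second. Their main result (Theorem 5 there) is that compatibility holds in the \emph{fast charging regime}, where one period is enough to fill the battery. For a general charging rate, they prove it when only the first period's risk parameters vary (Theorem 4), and they report that it can fail when all of the parameters vary (Section 4.3).

Theirs is the only earlier proof that we know of. It first shows that the value function is convex in the charge level, and increasing and Lipschitz in the price. It then shows that its value at risk is differentiable almost everywhere, in order to differentiate under CVaR by a theorem of \citet{Hong2009}. Three further inductions, each with a case analysis over sets of prices, treat in turn the dependence of the thresholds on the price (Theorem 3 there), of the marginal value on the price, and of the marginal value on risk-aversion.

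\runin{Proof Overview.} We work in the opposite direction. We \emph{define} a marginal value by an explicit recursion, whose monotonicity can be read off from the formula. One induction then checks that its integral solves the Bellman equation. The risk measure causes no difficulty, because on nondecreasing functions of the price it is an ordinary expectation under a shock that has been shifted upward.

The ingredients have precedents. The quantile formula for CVaR and the resulting additivity on comonotone costs are classical \citep{Kusuoka2001,Acerbi2002}. The risk-neutral form of our recursion, with its convention at the capacity limit, is a special case of those in \citet{Xu2019} and \citet{Zheng2022}. \citet{Jiang2016} already identify the tail of the cost with the tail of the price shock, and the minimum and the maximum in our recursion appear piecewise in their analysis of the marginal value. Our contribution is to start from the recursion and to use it to compare risk preferences.

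\runin{Our Results.} We work in the model of Section \ref{sec:model}, which contains that of \citet{Jiang2016}. Prices are autoregressive with independent integrable shocks, the shortage is understood to be nonnegative, and ties go to the smallest purchase. The market-dependent compensation is nonnegative, nondecreasing and of at most linear growth.
\begin{itemize}
\item We prove compatibility with every resource-monotone risk metric, for every charging rate and with all risk parameters free (Theorem \ref{thm:compat}). This contains Theorems 4 and 5 of \citet{Jiang2016}, and it does not need their Lipschitz condition or a density for the shocks.
\item It follows that the incompatibility they report for slow charging does not occur in this model. Section \ref{sec:slow} supplies the inequality at which their argument stops.
\item Under their Lipschitz condition, we recover in a few lines their Theorem 3, that the thresholds are nonincreasing in the spot price (Theorem \ref{thm:price}).
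\end{itemize}

Section \ref{sec:model} sets up the model, Section \ref{sec:structure} solves the Bellman recursion, and Section \ref{sec:compat} deduces compatibility. Section \ref{sec:discussion} comments on the scope of the argument. None of the lemmas or theorems of \citet{Jiang2016} is used.

\section{Mathematical Formulation}
\label{sec:model}

We fix a reservation length $T\ge1$ and omit it from most of the notation.

\subsection{Dynamic EV Charging Model}

The battery has capacity $\Rmax>0$ and initial charge $R_0\in[0,\Rmax]$, and the charger delivers at most $\xmax>0$ per period. At each time $t=0,\dots,T-1$, the station observes the charge $R_t$ and the spot price $P_t$, and buys an amount
\[
x_t\in\mathcal X(R_t),\qquad \mathcal X(r)=\bigl[0,\,\min\{\xmax,\Rmax-r\}\bigr].
\]
It incurs the cost $C_t=x_tP_t-c_f$, where $c_f$ is a constant access fee, and the charge becomes $R_{t+1}=R_t+x_t$. The fast charging regime is the case $\xmax\ge\Rmax$.

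Starting from a given $P_0$, prices evolve as
\[
P_{t+1}=aP_t+\psi_{t+1},\qquad 0<a<1,
\]
where $\psi_1,\dots,\psi_{T+1}$ are independent and integrable. In \citet{Jiang2016}, $a=e^{-\kappa_Y}$ for a mean-reversion rate $\kappa_Y>0$, and each $\psi_{t+1}$ is a mixture of normals that accounts for jumps and for a deterministic seasonality function $g$.

Uninterrupted charging would reach the level $M=\min\{R_0+T\xmax,\Rmax\}$, so the shortage at level $r$ is $h(r)=(M-r)^+$. The last two costs are $C_T=0$ and the compensation $C_{T+1}=c_{T+1}(R_T,P_{T+1})$, where
\[
c_{T+1}(r,p)=\pref\,\bigl[1+\gamma_h\,h(r)+\gamma_Y\bigl(p-g(T+1)\bigr)\bigr]\,h(r),
\]
with constants $\pref>0$ and $\gamma_h\ge0$. The following assumption is in force throughout.

\begin{assumption}
\label{ass:basic}
The function $\gamma_Y:\mathbb R\to\mathbb R$ is nonnegative, nondecreasing and of at most linear growth.
\end{assumption}

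\begin{remark}
\citet{Jiang2016} write the shortage as $M-r$, without a positive part, although their proof that the value function increases in the price presupposes that it is nonnegative. The two expressions agree on all of $[0,\Rmax]$ if $M=\Rmax$, as in the fast charging regime. Otherwise they differ only at levels that cannot be reached from $R_0$. In either case, they give the same cost for every policy and the same optimal decisions at every reachable state.
\end{remark}

\subsection{The Risk-Averse MDP Model}

For $b=(\lambda,\alpha)\in[0,1]\times(0,1)$ and an integrable cost $X$, let
\[
\rho_b[X]=(1-\lambda)\,\E X+\lambda\,\CVaR_\alpha[X],\qquad
\CVaR_\alpha[X]=\inf_{c\in\mathbb R}\Bigl\{c+\frac{\E(X-c)^+}{1-\alpha}\Bigr\},
\]
with CVaR as in \citet{Rockafellar2000}. A \emph{risk preference} is a vector $\beta=(\beta_0,\dots,\beta_T)$ of such pairs. The set $\mathcal B$ of all risk preferences is ordered componentwise. The station minimizes
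\begin{equation}
\label{eq:objective}
C_0+\rho_{\beta_0}\bigl[C_1+\rho_{\beta_1}\bigl[C_2+\dots+\rho_{\beta_T}[C_{T+1}]\cdots\bigr]\bigr],
\end{equation}
where $\rho_{\beta_t}$ is evaluated conditionally on the history up to time $t$. The associated Bellman recursion \citep{Ruszczynski2010} is
\begin{align*}
V_T(r,p\,|\,\beta)&=\rho_{\beta_T}\bigl[c_{T+1}(r,ap+\psi_{T+1})\bigr],\\
\tilde V_t(y,p\,|\,\beta)&=\rho_{\beta_t}\bigl[V_{t+1}(y,ap+\psi_{t+1}\,|\,\beta)\bigr],\\
V_t(r,p\,|\,\beta)&=\min_{x\in\mathcal X(r)}\bigl\{xp-c_f+\tilde V_t(r+x,p\,|\,\beta)\bigr\},\qquad t<T.
\end{align*}
Each $\rho_b$ is monotone and translation invariant. Hence, by backward induction, the nested cost of any policy from time $t$ on is at least $V_t(R_t,P_t\,|\,\beta)$, with equality if the policy attains every minimum. As in Theorem 2 of \citet{Jiang2016}, \emph{the optimal policy} is the one that takes the smallest minimizer, which exists by Theorem \ref{thm:policy} below. We write $R_t^\beta$ for the charge levels that it produces.

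\section{Structure of the Risk-Averse MDP}
\label{sec:structure}

This section solves the Bellman recursion. Two short proofs, those of Lemma \ref{lem:shift} and Theorem \ref{thm:price}, are in Appendix \ref{sec:appendix}.

We begin with the quantile formula for CVaR, in a convenient form. Let $U$ and $U'$ be independent and uniform on $(0,1)$. For an integrable $X$ with quantile function $q$, and for $b=(\lambda,\alpha)$, put
\[
X^b=q\bigl(U+\alpha\,(1-U)\,\mathbf 1_{\{U'\le\lambda\}}\bigr).
\]
Thus $X^b$ is drawn from the upper $(1-\alpha)$-tail of $X$ with probability $\lambda$, and from the law of $X$ otherwise.

\begin{lem}[Mean-CVaR as an Expectation]
\label{lem:shift}
The variable $X^b$ is integrable and pointwise nondecreasing in $b$. For every nondecreasing $f:\mathbb R\to\mathbb R$ of at most linear growth,
$\rho_b[f(X)]=\E f(X^b)$.
\end{lem}

Write $\psi^\beta_{t+1}$ for $(\psi_{t+1})^{\beta_t}$. For $u\in[0,\Rmax)$ and $p\in\mathbb R$, define
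\[
m_T(u,p\,|\,\beta)=\pref\,\bigl[1+2\gamma_h\,h(u)+\E\,\gamma_Y\bigl(ap+\psi^\beta_{T+1}-g(T+1)\bigr)\bigr]\,\mathbf 1_{\{u<M\}}
\]
and, for $t=T-1,\dots,0$,
\begin{align}
w_t(u,p\,|\,\beta)&=\E\,m_{t+1}\bigl(u,\,ap+\psi^\beta_{t+1}\,|\,\beta\bigr),\label{eq:w}\\
m_t(u,p\,|\,\beta)&=\max\Bigl\{\min\bigl\{p,\,w_t(u,p\,|\,\beta)\bigr\},\;w_t(u+\xmax,p\,|\,\beta)\Bigr\},\label{eq:m}
\end{align}
with the convention $w_t=-\infty$ for $u\ge\Rmax$. On $[0,\Rmax)\times\mathbb R$ these functions are Borel and of at most linear growth in $p$, uniformly in $u$. Both properties pass through (\ref{eq:w}) and (\ref{eq:m}), so all the expectations exist.

One can think of $w_t(u,p\,|\,\beta)$ as the cost of postponing the unit of energy at level $u$. In the fast charging regime, (\ref{eq:m}) is just $m_t=\min\{p,w_t\}$: each unit is bought now or postponed, whichever is cheaper.

\begin{lem}[Monotonicity]
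\label{lem:mono}
Every $m_t$ and $w_t$ is nonincreasing in $u$, nondecreasing in $p$, and nondecreasing in $\beta$.
\end{lem}

\begin{proof}
The argument $ap+\psi^\beta_{t+1}$ is nondecreasing in $p$ and $\beta$ by Lemma \ref{lem:shift}. So $m_T$ has the three properties by Assumption \ref{ass:basic}, and the expectation in (\ref{eq:w}) passes them from $m_{t+1}$ to $w_t$. The minimum and maximum in (\ref{eq:m}) pass them from $w_t$ to $m_t$.
\end{proof}

The units that are cheaper to buy than to postpone therefore form an initial interval of $[0,\Rmax)$, possibly empty. We call its length the \emph{threshold}:
\begin{equation}
\label{eq:threshold}
r_t(p\,|\,\beta)=\text{length of }\bigl\{u\in[0,\Rmax):\ w_t(u,p\,|\,\beta)>p\bigr\}.
\end{equation}

\begin{thm}[Value Function and Optimal Policy]
\label{thm:policy}
For all $\beta\in\mathcal B$, $t\le T$, $r\in[0,\Rmax]$ and $p\in\mathbb R$,
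\begin{equation}
\label{eq:integral}
V_t(r,p\,|\,\beta)=\int_r^{\Rmax}m_t(u,p\,|\,\beta)\,du-(T-t)\,c_f.
\end{equation}
For $t<T$, the threshold $r_t(p\,|\,\beta)$ is the smallest minimizer of $yp+\tilde V_t(y,p\,|\,\beta)$ over $y\in[0,\Rmax]$, and the optimal policy moves the charge from $r$ to
\begin{equation}
\label{eq:update}
\max\bigl\{r,\ \min\{r_t(p\,|\,\beta),\ r+\xmax\}\bigr\}.
\end{equation}
\end{thm}

\begin{proof}
The fee only adds the constant $-(T-t)\,c_f$ to $V_t$, so we take $c_f=0$. We suppress $\beta$ in the arguments and use backward induction.

\runin{Base Case.} The function $c_{T+1}(r,\cdot)$ is nondecreasing, so Lemma \ref{lem:shift} gives
\[
V_T(r,p)=\pref\,\bigl[h(r)+\gamma_h\,h(r)^2+h(r)\,\E\,\gamma_Y\bigl(ap+\psi^\beta_{T+1}-g(T+1)\bigr)\bigr]=\int_r^{\Rmax}m_T(u,p)\,du.
\]

\runin{Inductive Step.} Assume (\ref{eq:integral}) at time $t+1$. Fix $p$ and write $w(u)=w_t(u,p)$. By Lemma \ref{lem:mono}, $V_{t+1}(y,\cdot)$ is an integral of nondecreasing functions, and hence is nondecreasing. Lemma \ref{lem:shift} and Fubini's theorem give
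\[
\tilde V_t(y,p)=\E\,V_{t+1}\bigl(y,ap+\psi^\beta_{t+1}\bigr)=\int_y^{\Rmax}w(u)\,du.
\]
The cost of charging from $r$ to $y$ is therefore
\[
(y-r)\,p+\tilde V_t(y,p)=\int_r^{\Rmax}w(u)\,du-\int_r^y\bigl(w(u)-p\bigr)\,du.
\]
The last integrand is positive to the left of $r_t(p)$ and nonpositive to its right. So the cost is strictly decreasing in $y$ up to $r_t(p)$ and nondecreasing afterwards, which proves both claims about the threshold.

The optimal $y$ collects exactly the positive part of $w-p$ on $[r,r+\xmax]$. Since $(w-p)^+$ vanishes from $\Rmax$ on,
\begin{align*}
V_t(r,p)&=\int_r^{\Rmax}w(u)\,du-\int_r^{r+\xmax}\bigl(w(u)-p\bigr)^+du\\
&=\int_r^{\Rmax}\Bigl[w(u)-\bigl(w(u)-p\bigr)^++\bigl(w(u+\xmax)-p\bigr)^+\Bigr]\,du.
\end{align*}
Recall that $w(u+\xmax)\le w(u)$. The bracket is thus $\min\{p,w(u)\}$ if $w(u+\xmax)\le p$, and it is $w(u+\xmax)$ otherwise. In both cases it equals $m_t(u,p)$.
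\end{proof}

Theorem \ref{thm:policy} shows that (\ref{eq:threshold}) is the threshold studied by \citet{Jiang2016}. We next recover their result on its dependence on the price, a risk-averse counterpart of a result of \citet{Secomandi2010}. This is the only place where we need their Lipschitz condition, and it plays no part in Section \ref{sec:compat}.

\begin{thm}[Nonincreasing Threshold in Spot Price]
\label{thm:price}
Suppose in addition that $\gamma_Y$ is Lipschitz with constant $L\le\pref^{-1}a^{-2}$. Then, for every $\xmax>0$, $\beta\in\mathcal B$ and $t<T$, the threshold $r_t(p\,|\,\beta)$ is nonincreasing in $p$.
\end{thm}

\section{Practical Risk Compatibility}
\label{sec:compat}

We now let $\beta$ vary, and compare the optimal policies along a common path of the original price process.

\subsection{Defining Risk Compatibility}

Let $\mathbf S^\beta_T=(R^\beta_t,P_t)_{t=0}^{T+1}$ be the sequence of states under the optimal policy, with $R^\beta_{T+1}=R^\beta_T$. A \emph{practical risk metric} is a real function $f^-_T$ of this sequence. It is \emph{resource-monotone} if, for fixed prices, it is nonincreasing in each charge level. Examples are the shortage, the compensation paid, and the indicator that the final charge is below a target.

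\begin{definition}[Practical Risk Compatibility, \citealp{Jiang2016}]
The objective (\ref{eq:objective}) is \emph{compatible} with $f^-_T$ on $\mathcal B$ if, whenever $\beta\le\beta'$,
\begin{enumerate}
\item[(i)] $\beta'$ is more risk-averse than $\beta$, meaning that (\ref{eq:objective}) is at least as large under $\beta'$ as under $\beta$ for every adapted integrable cost sequence; and
\item[(ii)] $f^-_T(\mathbf S^{\beta'}_T)\le f^-_T(\mathbf S^\beta_T)$.
\end{enumerate}
\end{definition}

\subsection{Compatibility Results}

\begin{thm}[Compatibility in Every Charging Regime]
\label{thm:compat}
Let Assumption \ref{ass:basic} hold, and let $T\ge1$ and $\xmax>0$ be arbitrary. If $\beta\le\beta'$, then $r_t(p\,|\,\beta)\le r_t(p\,|\,\beta')$ for all $t<T$ and all $p$, and on every price path
\[
R^\beta_t\le R^{\beta'}_t,\qquad t=0,\dots,T.
\]
Consequently, (\ref{eq:objective}) is compatible on $\mathcal B$ with every resource-monotone $f^-_T$.
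\end{thm}

\begin{proof}
By Lemma \ref{lem:mono}, the set in (\ref{eq:threshold}) grows with $\beta$, so the thresholds are ordered. The update (\ref{eq:update}) is nondecreasing in both the current charge and the threshold. The two policies start at $R_0$ and see the same prices, so $R^\beta_t\le R^{\beta'}_t$ by induction on $t$. Resource-monotonicity now gives (ii).

For (i), Lemma \ref{lem:shift} with $f$ the identity shows that $\rho_b[X]=\E X^b$ is nondecreasing in $b$. Apply this conditionally to each level of (\ref{eq:objective}), from the inside out, using the monotonicity of $\rho_b[X]$ in $X$.
\end{proof}

Taking $\xmax\ge\Rmax$ gives Theorem 5 of \citet{Jiang2016}, and varying only $\beta_0$ gives their Theorem 4. Inequality (ii) holds path by path and for each $T$. It therefore persists when the reservation length is random, and when the outcome is summarized by a monotone functional such as a mean, a quantile or a CVaR.

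\subsection{The Slow Charging Case}
\label{sec:slow}

Theorem \ref{thm:compat} contradicts Section 4.3 of \citet{Jiang2016}, so we explain where the difference lies. Their case analysis stops at states where the policy for $\beta$ buys nothing while the policy for $\beta'$ is held back by the rate limit, that is, where
\[
r_t(p\,|\,\beta)<r\qquad\text{and}\qquad r+\xmax<r_t(p\,|\,\beta').
\]
In our notation, where $w_t$ plays the role of $-\partial_r\tilde V_t$, they need $w_t(r,p\,|\,\beta)\le w_t(r+\xmax,p\,|\,\beta')$, and they state that this may fail. However, by (\ref{eq:threshold}), the two conditions above give
\[
w_t(r,p\,|\,\beta)\le p<w_t(r+\xmax,p\,|\,\beta'),
\]
so the current price separates the two quantities. They also mention numerical evidence of incompatibility. No instance is given, and we cannot say what produced it. Theorem \ref{thm:compat} excludes it for the exact model with their tie-breaking rule.

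\section{Insights and Discussion}
\label{sec:discussion}

The proof gives a concrete meaning to the nested objective in this problem. By (\ref{eq:w}) and (\ref{eq:m}), a risk-averse station makes the same decisions as a risk-neutral one that believes the shocks to be distributed as $\psi^\beta_{t+1}$. More risk-aversion amounts to a higher forecast of future prices, and a higher forecast brings purchases forward.

The argument relies on the value function being nondecreasing in the price, so that the costly outcomes are the high-price outcomes at every charge level. This holds because the station only buys. If it could also sell energy to the grid, a high price could be favorable, and Lemma \ref{lem:shift} would no longer apply to the value function. We make no claim about that setting.

\section{Conclusion}

In the charging model of Section \ref{sec:model}, the value function under nested mean-CVaR is the integral of a marginal value that satisfies the order-preserving recursion (\ref{eq:w})--(\ref{eq:m}). This gives a short proof of the compatibility theorem of \citet{Jiang2016}, and shows that the theorem needs neither fast charging nor their Lipschitz condition.

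\appendix
\section{Proofs}
\label{sec:appendix}

\begin{proof}[Proof of Lemma \ref{lem:shift}]
The argument of $q$ in the definition of $X^b$ lies in $(0,1)$ and is nondecreasing in $\lambda$ and $\alpha$. Its density is at most $1/(1-\alpha)$. Since $q$ is nondecreasing and integrable, the first claim follows.

The function $F=f\circ q$ is nondecreasing and integrable on $(0,1)$, and $F(U)$ has the law of $f(X)$. For every real $c$,
\[
c+\frac1{1-\alpha}\int_0^1\bigl(F(s)-c\bigr)^+ds\ \ge\ c+\frac1{1-\alpha}\int_\alpha^1\bigl(F(s)-c\bigr)\,ds=\frac1{1-\alpha}\int_\alpha^1F(s)\,ds,
\]
with equality at $c=F(\alpha)$. As $U+\alpha(1-U)$ is uniform on $(\alpha,1)$, this shows that $\CVaR_\alpha[f(X)]=\E F\bigl(U+\alpha(1-U)\bigr)$. Conditioning on whether $U'\le\lambda$ now gives $\E f(X^b)=(1-\lambda)\,\E f(X)+\lambda\,\CVaR_\alpha[f(X)]$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:price}]
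All Lipschitz constants refer to $p$, for fixed $u\in[0,\Rmax)$. The function $m_T$ has constant $\pref La\le1/a$. If $m_{t+1}$ has constant $1/a$, then $w_t$ has constant $1$ by (\ref{eq:w}). By (\ref{eq:m}), $m_t$ then has constant $1\le1/a$, because minima and maxima preserve Lipschitz constants and a term equal to $-\infty$ drops out. So every $w_t$ is $1$-Lipschitz, and $w_t(u,p\,|\,\beta)-p$ is nonincreasing in $p$. The set in (\ref{eq:threshold}) therefore shrinks as $p$ increases.
\end{proof}

\end{document}
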